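# Memory Lower Bounds for Approximate Mixed Risk-Neutral/Minimax Control of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much memory is needed to approximate the mixed risk-neutral/minimax optimum of a fully observed Markov Decision Process (MDP) with non-negative costs and horizon $N$. The controller may randomize, reads the time and the current state for free, and may exceed the optimal expected cost by any fixed factor. We prove two lower bounds in the worst case over MDPs, using examples with two controls and $O(N^2)$ states. With $N^{o(1)}$ memory states, the prescribed bound on worst-case cost must be exceeded by a factor $N^{1-o(1)}$. Reducing this factor to a constant, or even to $N^{o(1)}$, takes $N^{1-o(1)}$ memory states. Rounding the accumulated cost attains both exponents. For small polynomial memory, and with a factor 3 in expected cost, we construct a controller that improves on the rounding bound by a power of $N$. The exact exponent in the intermediate range remains open.

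**Key Words:** Markov Decision Processes, Minimax Control, Risk-Sensitive Control, Finite-State Controllers, Lower Bounds

## 1 Introduction

A controller for a stochastic system can be judged by its expected cost, or *performance*, and by its worst-case cost, or *robustness*. Coraluppi and Marcus [4] combined the two by minimizing the first subject to a bound on the second. They showed that the resulting mixed controllers trade off these objectives better than risk-sensitive controllers do. They also noted the price. When the state is observed, a risk-sensitive controller can be taken to be Markov [8], whereas a mixed controller has to remember the cost incurred so far.

Closely related objectives were later studied in [2], [3] and [9]. When thresholds must be met exactly, pseudo-polynomial memory can be necessary [2], and Markov policies can be arbitrarily poor [9]. McMahan and Zhu [9] showed that rounding the accumulated cost preserves optimal performance while slightly violating the constraint. On horizon $N$, their method with $m$ memory states exceeds the worst-case bound by a factor of about $1+N/m$.

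One might expect far less memory to suffice if performance may also degrade. A controller can then abandon atypical trajectories and fall back on a minimax policy. Moreover, randomized counters estimate a sum with very few states [10]. Deterministic counters do need $N^{\Omega(1)}$ states for constant relative error [1], and $\Omega(N)$ states for additive error $N/3$ [12]. Those bounds require accuracy on every input, so they do not apply to a controller that is allowed to give up.

In this paper we show that the expectation is false. Let $b_a(N,m)$ be the factor by which an $m$-state controller must exceed the worst-case bound, on the hardest MDP of horizon $N$, if its expected cost is to be within a factor $a$ of optimal. For $1\le a\le N^{o(1)}$ we prove that

$$b_a(N,m)=N^{1-o(1)}\iff m=N^{o(1)},\qquad b_a(N,m)\le N^{o(1)}\iff m\ge N^{1-o(1)}. \tag{1}$$

To our knowledge, these are the first memory lower bounds for the mixed objective that allow arbitrary constant factors in both criteria. We also prove that $N/m$ is not the correct order everywhere between the two extremes.

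The paper has the following structure. Section 2 defines the problem and reviews rounding. Section 3 proves the two lower bounds. Section 4 draws their consequences and constructs the improved controller. Section 5 concludes.

## 2 Mixed Control with Finite Memory

We consider fully observed MDPs with finite state and control spaces, a given initial distribution, and horizon $N\ge2$. The stage costs $c_k(x,u)$ and the terminal cost $c_N(x)$ are non-negative. For a policy $\mu$, let $J(\mu)$ be the expected total cost, and let $\bar J(\mu)$ be the largest total cost that has positive probability. For a positive bound $\eta\ge\min_\mu\bar J(\mu)$, the mixed optimum of [4] is

$$V(\eta)=\min\{J(\mu):\bar J(\mu)\le\eta\}.$$

An *$m$-state controller* has a memory $z_k\in\{1,\dots,m\}$. It draws $z_0$ given $x_0$, draws $u_k$ given $(k,x_k,z_k)$, and draws $z_{k+1}$ given $(k,x_k,z_k,u_k,x_{k+1})$. These distributions are arbitrary. Markov policies are the case $m=1$.

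For $a\ge1$, let $b_a(N,m)$ be the infimum of all $b$ such that, for every MDP of horizon $N$ and every $\eta$ as above, some $m$-state controller satisfies

$$J(\mu)\le aV(\eta),\qquad \bar J(\mu)\le b\eta .$$

Throughout, $\log$ is to base 2, $x_+=\max\{x,0\}$, and $\|Y\|_2=(EY^2)^{1/2}$. The following is the scheme of [9], specialized to our setting.

**Theorem 1 (Rounding).** $b_a(N,m)\le1+N/m$.

**Proof.** Round each positive cost to the largest multiple of $\eta/m$ strictly below it. A trajectory of total cost at most $\eta$ has rounded total at most $(m-1)\eta/m$. Minimize the true expected cost subject to this bound on the rounded total. This is an ordinary MDP, with restricted control sets, once the accumulated rounded cost is added to the state. It therefore has an optimal $m$-state controller, and this controller has $J\le V(\eta)$. Each of the $N+1$ costs was lowered by at most $\eta/m$, so $\bar J\le(m+N)\eta/m$. □

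## 3 Lower Bounds on Controller Memory

Our examples are stopping problems in which a unit cost falls due at each time in a random set $A$. We call a non-empty finite random set of integers *regenerative* if, given $t\in A$, its parts before and after $t$ are independent. Its elements, in increasing order, then form a Markov chain.

A *list system* on an interval $I$ of times assigns a finite set $L_t\subset\mathbb R$ to each $t\in I$. Given $A\subset I$ and a starting level $y$, visit the times $t\in A$ in increasing order. At each one, replace the current level $y'$ by

$$1+\min\{\ell\in L_t:\ell\ge y'\},$$

where $\min\emptyset=\infty$. Write the final level as $y+\Delta$. We call $\Delta$ the *climb* and $[y,y+\Delta)$ the *swept interval*. Clearly $\Delta\ge|A|$, and climbs add over consecutive intervals of time. A climb starting from level $\infty$ counts as infinite.

We will use the following *locality* property. If the swept interval lies in a set $W$, then replacing every $L_t$ by $L_t\cap W$ leaves the climb unchanged. The size of a list system is recorded by the measure

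$$\nu(W)=\frac1{|I|}\sum_{t\in I}|L_t\cap W|,$$

and we call $\nu(\mathbb R)$ its *mass*.

The next lemma labels each memory state with the largest cost that can lead to it. Such labels were used for deterministic counters in [1] and [12].

**Lemma 1 (Reduction).** Let $A\subset\{0,\dots,N-1\}$ be regenerative, and let $K=E|A|$. Suppose that for every list system with all $|L_t|\le m$, the climb from level 0 is at least $F$ with probability at least $1/2$. Then

$$b_a(N,m)\ge\frac{F}{10aK}.$$

The bound is witnessed by a time-invariant MDP with two controls and $O(N^2)$ states.

**Proof.** Let $T=\lfloor4aK\rfloor+1\le5aK$. The states are the pairs $(t,\tau)$ with $0\le t\le\tau\le N$, together with a stopped state. Here $t$ is the time and $\tau$ is the first element of $A\cup\{N\}$ that is at least $t$. The stopped state and $(N,N)$ are absorbing and cost-free, and there is no terminal cost.

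In every other state, the control *stop* costs $T$ and leads to the stopped state. The control *continue* costs 1 if $t=\tau$ and 0 otherwise, and advances the time. Since $A$ is regenerative, this defines an MDP. We may draw $A$ in advance, independently of the controller's randomization.

Put $\eta=2T$. Consider the policy that continues until a $(T+1)$st unit cost falls due, and then stops. It pays at most $\min\{2T,2|A|\}$, so $V(\eta)\le2K$. Hence an $m$-state controller $\mu$ with $J(\mu)\le aV(\eta)<T/2$ stops with probability less than $1/2$.

For each reachable pair $x_t=(t,t)$, $z_t=z$, let $\ell_t(z)$ be the largest cost accumulated by a positive-probability history ending in that pair. Let $L_t$ be the set of these values. Any such history can be followed by any continuation that has positive probability from the same pair. Therefore, on a trajectory that never stops, consecutive elements $t<t'$ of $A$ satisfy

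$$\ell_{t'}(z_{t'})\ge\ell_t(z_t)+1,$$

and the last element satisfies $\ell_t(z_t)+1\le\bar J(\mu)$. By induction, the level after visiting $t$ is at most $\ell_t(z_t)+1$. Thus $\Delta\le\bar J(\mu)$ whenever the controller does not stop.

With positive probability the controller does not stop and $\Delta\ge F$. Hence $\bar J(\mu)/\eta\ge F/(2T)\ge F/(10aK)$. □

Both examples are obtained by nesting a regenerative *pattern* $S\subset\{0,\dots,B-1\}$. Define

$$A_0=\{0\},\qquad A_{j+1}=\bigcup_{i\in S}\big(iB^j+A_j^{(i)}\big), \tag{2}$$

where $A_j^{(0)},\dots,A_j^{(B-1)}$ are independent copies of $A_j$, independent of $S$. Thus $A_{j+1}$ lies in a block of $B^{j+1}$ times, divided into $B$ *sub-blocks*. We have $E|A_j|=(E|S|)^j$. The mass of a list system on a block is the mean of its masses on the sub-blocks.

Each $A_j$ is regenerative, by induction. Indeed, $iB^j+t\in A_{j+1}$, with $0\le t<B^j$, means that $i\in S$ and $t\in A_j^{(i)}$. Given this event, each of these two sets splits into an independent past and future, and the other copies remain independent.

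### 3.1 The Small Memory Case

Here the pattern is sparse and has gaps on all scales. Such gaps also underlie the graphs of [6] and the monotonicity test of [7].

Fix $n\ge4$, and generate an increasing sequence in $\{0,\dots,2^n-1\}$ as follows. The first point is uniform. From $i$, move to $i'>i$ with probability $1/(n|v(i,i')|)$, where $v(i,i')$ is the smallest dyadic interval containing both points. Each of the $n$ possible intervals contributes at most $1/(2n)$, so these probabilities sum to at most $1/2$. With the remaining probability the sequence ends. Its expected length is at most 2.

**Lemma 2 (Order Violations).** Let $G\subset\{0,\dots,2^n-1\}$, and let $\chi:G\to\mathbb Z$ take at most $\lambda$ values. With probability at least

$$\frac{(|G|-\lambda)_+^2}{8n^24^n},$$

the sequence begins with two points $i,i'\in G$ such that $\chi(i)\ge\chi(i')$.

**Proof.** Form at least $(|G|-\lambda)_+/2$ disjoint pairs in $G$, each with equal values of $\chi$. Let $k_v$ of these pairs have smallest dyadic interval $v$. Their left endpoints lie in the left half of $v$, their right endpoints lie in the right half, and the two groups carry the same multiset of values. Hence at least $k_v^2/2$ combinations of a left endpoint $i$ and a right endpoint $i'$ have $\chi(i)\ge\chi(i')$.

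The dyadic intervals of length at least 2 have total length $n2^n$. By the Cauchy–Schwarz inequality, the probability in question is at least

$$\sum_v\frac{k_v^2}{2n2^n|v|}\ge\frac{(\sum_vk_v)^2}{2n^24^n}.\qquad\square$$

Now set

$$Q=2^{11}n^4,\qquad B=2^{n+1}Q,\qquad\lambda=\lfloor2^n/(4n)\rfloor\ge2^n/(8n).$$

Divide the $B$ sub-blocks into $Q$ consecutive *segments* of $2^n$ *units*, where a unit is two adjacent sub-blocks. In each segment, independently, select units by the sequence above. Let $S$ consist of both sub-blocks of every selected unit. This pattern is regenerative, and $E|S|\le4Q$.

**Lemma 3 (Sparse Pattern).** For $M>0$, let $F_j(M)=(\lambda/8)^jM^{-2n}$. For every list system of mass at most $M$ on $\{0,\dots,B^j-1\}$, and every starting level $y$, the climb along $A_j$ is at least $F_j(M)$ with probability at least $1/2$.

**Proof.** We use induction on $j$. Let $j=0$. If $M<1$, the only list is empty and $\Delta=\infty$. Otherwise $\Delta\ge1\ge F_0(M)$.

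For the step from $j$ to $j+1$, put $M'=(1+1/n)M$ and $F=F_j(M')$. Since $e^2<8$,

$$\lambda F\ge F_{j+1}(M),\qquad F_j(2M'/3)=(9/4)^nF\ge\lambda F. \tag{3}$$

It suffices to show that $\Delta\ge\lambda F$ with probability at least $1/2$. Call a unit *light* if the mean of its two masses is at most $M'$. The fraction of light units is at least $1-M/M'\ge1/(2n)$.

We claim that each light unit has a number $g$, depending only on the lists, with the following property. From any starting level, with probability at least $1/4$, the passage through the unit either climbs at least $\lambda F$ or sweeps all of $[g,g+F)$. Call such a passage *successful*.

If one of the two masses is at most $2M'/3$, the claim follows from the induction hypothesis and (3), with any $g$. Otherwise both masses are at most $4M'/3$. The lighter sub-block has mass at most $M'$, so its climb is at least $F$ with probability at least $1/2$.

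Let $p$ be a median of the measure of the other sub-block. Each of $(-\infty,p)$ and $(p,\infty)$ then has measure at most $2M'/3$. Suppose that this sub-block is entered at level $y'$.

- If $y'>p$, restrict its lists to $(p,\infty)$. By locality and (3), its climb is at least $\lambda F$ with probability at least $1/2$.
- If $y'\le p$, restrict its lists to $(-\infty,p)$. The restricted climb is at least $\lambda F$ with probability at least $1/2$. By locality, it equals the true climb unless the true exit level is at least $p$.

Thus, with probability at least $1/2$, either this sub-block climbs at least $\lambda F$, or $p$ lies between its entry and exit levels. The estimates for the two sub-blocks hold for all entry levels, and the two copies of $A_j$ are independent. So both events occur with probability at least $1/4$. The claim follows with $g=p$ if the lighter sub-block comes second, and with $g=p-F$ if it comes first.

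Give a light unit the value $\chi=\lfloor(g-y)/F\rfloor$ if this lies in $\{0,\dots,\lambda-1\}$, and $\chi=0$ otherwise. Call a segment *decisive* if its first two selected units $i,i'$ are light, satisfy $\chi(i)\ge\chi(i')$, and are both passed successfully.

A decisive segment forces $\Delta\ge\lambda F$. Otherwise both passages sweep their intervals, so the numbers $g,g'$ of the two units satisfy

$$y\le g,\qquad g+F\le g'<y+\lambda F.$$

This gives $\chi(i)<\chi(i')$, a contradiction.

Let $\rho_q$ be the fraction of light units in segment $q$. By Lemma 2 and the claim, given the earlier segments, segment $q$ is decisive with probability at least

$$\frac{(\rho_q-1/(4n))_+^2}{128n^2}.$$

By convexity these numbers sum to at least $Q/(2^{11}n^4)=1$. Hence the probability that no segment is decisive is at most $e^{-1}<1/2$. □

**Theorem 2 (Small Memory).** There is an absolute constant $c_0$ such that, whenever $a\ge1$ and $\sigma=\log(2m)/\log N\le1/2$,

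$$b_a(N,m)\ge\frac1{10a}\,N^{\,1-c_0\sqrt{\sigma\log(1/\sigma)}}.$$

**Proof.** Apply Lemmas 1 and 3 to $A_d$, where $d=\lfloor\log_BN\rfloor$. They give $b_a(N,m)\ge\Gamma/(10a)$, with

$$\Gamma=\Big(\frac{\lambda}{32Q}\Big)^dm^{-2n}\ge\Big(\frac{B}{2^{31}n^9}\Big)^dm^{-2n}.$$

We have $B^d>N/B$, $\log B=O(n)$ and $d\le(\log N)/n$. Therefore

$$\log(N/\Gamma)\le O\Big(n\sigma+\frac{\log n}n\Big)\log N.$$

Choose $n=4+\lfloor\sqrt{\sigma^{-1}\log(1/\sigma)}\rfloor$. □

### 3.2 The Large Memory Case

Theorem 2 gives no information when $m$ is close to $N$. For that range we use a nearly full pattern, which begins with a random delay. A controller that forgets the delay must slightly overestimate the cost. A controller that remembers it has correspondingly fewer memory states left for the delays inside the sub-blocks. We show that the small overestimates multiply across scales.

Fix $0<\epsilon<1/3$, and let $B$ be large in terms of $\epsilon$. Put $R=\lceil B^{1-\epsilon}\rceil\le B/4$. Let $\xi$ be uniform on $\{0,\dots,R-1\}$, and use in (2) the regenerative pattern

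$$S=\{\xi,\xi+1,\dots,B-1\}.$$

Write $\kappa=E|S|\ge3B/4$. For every $j$, the normalized size $Z=|A_j|/\kappa^j$ satisfies

$$EZ=1,\qquad\operatorname{Var}Z\le1/16,\qquad\Pr(Z<1/2)\le1/4,\qquad Ee^Z\le e^2. \tag{4}$$

Indeed, the variances obey $v_0=0$ and $v_{j+1}\le v_j/\kappa+R^2/(12\kappa^2)$. This gives the second assertion, and Chebyshev's inequality gives the third.

For the last assertion, we show by induction that $Ee^{\theta Z}\le e^{\theta+\theta^2}$ for $0\le\theta\le1$. This is clear for $j=0$. Put $\tau=\theta/\kappa+\theta^2/\kappa^2\le2\theta/\kappa$. Since $|S|$ has range of length less than $R$, the induction hypothesis and Hoeffding's lemma bound the next moment generating function by

$$Ee^{\tau|S|}\le e^{\tau\kappa+\tau^2R^2/8}\le e^{\theta+\theta^2}.$$

Define

$$\alpha=\frac1{B\ln B},\qquad\zeta=\frac{\epsilon}{12B},\qquad f_j(M)=\Big(\frac{B^{(1-3\epsilon)j}}M\Big)^\alpha.$$

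**Lemma 4 (Delay Pattern).** If $B$ is sufficiently large in terms of $\epsilon$, the following holds for all $j\ge0$ and $M>0$. For every list system of mass at most $M$ on $\{0,\dots,B^j-1\}$, and every starting level, the climb along $A_j$ satisfies

$$\big\|(f_j(M)|A_j|-\Delta)_+\big\|_2\le\zeta f_j(M)\kappa^j. \tag{5}$$

**Proof.** We again use induction. For $j=0$ the left side vanishes, as in Lemma 3. In the step from $j$ to $j+1$, every $o(\cdot)$ refers to $B\to\infty$ and is uniform in $j$, $M$, the lists and the starting level.

*Normalization.* Translate the starting level to 0, and measure levels and climbs in units of $f_j(BM)\kappa^j$. Let $\nu_i$ be the measure of sub-block $i$ in these units, and let $M_i$ be its mass. Then $\sum_iM_i\le BM$. Put

$$M_*=MB^{-(1-2\epsilon)},\qquad r=\frac{f_j(M_*)}{f_j(BM)}=e^{(2-2\epsilon)/B},\qquad r_*=\frac{f_{j+1}(M)}{f_j(BM)}=e^{(2-3\epsilon)/B}.$$

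For large $B$,

$$r-r_*\ge\epsilon/B,\qquad1\le r_*\le r\le1+3/B\le2. \tag{6}$$

Let $Z_i=|A_j^{(i)}|/\kappa^j$, let $C_i=\sum_{\xi\le l<i}Z_l$, and let $C=C_B$. By (4), $\|C/B-1\|_2=o(1)$. With $Y=(r_*C-\Delta)_+$, the required inequality is $\|Y\|_2\le\zeta r_*\kappa$. Its right side is at least $\epsilon/16$, so it suffices to prove that $\|Y\|_2=o(1)$.

*The sub-blocks.* For $i\ge\xi$, let $y_i$ and $\Delta_i$ be the entry level and the climb of sub-block $i$. Put $w=8\ln B$, and call $i$ *crowded* if $\nu_i([y_i,y_i+w))>M_*$. Let $r_i=1$ if $i$ is crowded, and $r_i=r$ otherwise. Define

$$D_i=(r_iZ_i-\Delta_i)_+,\qquad D=\sum_{i\ge\xi}D_i.$$

Condition on $\xi$ and the sub-blocks before $i$. We claim that the conditional $L^2$ norm of $D_i$ is at most $3\zeta$. If $y_i=\infty$, then $D_i=0$. If $i$ is crowded, apply (5) with mass bound $BM$.

Otherwise, let $\Delta_i'$ be the climb with the lists restricted to $[y_i,y_i+w)$. Locality gives $\Delta_i\ge\min\{\Delta_i',w\}$, so

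$$D_i\le(rZ_i-\Delta_i')_++2(Z_i-w/2)_+.$$

The first term has norm at most $r\zeta$, by (5) with mass bound $M_*$. Since $x_+^2\le e^x$, (4) bounds the norm of the second by $2eB^{-2}\le\zeta$. This proves the claim.

The conditional means of the $D_i$ therefore sum to at most $3\zeta B=\epsilon/4$. The centered terms are martingale differences, so

$$\|(D-\epsilon/4)_+\|_2\le3\zeta\sqrt B=o(1). \tag{7}$$

Let $C'$ be the sum of $Z_i$ over the crowded indices. Then $\Delta\ge rC-(r-1)C'-D$, and (6) gives

$$Y\le\big(-\epsilon C/B+3C'/B+D\big)_+. \tag{8}$$

The event $\mathcal G=\{B/2\le C\le2B,\ D\le\epsilon/2\}$ has probability $1-o(1)$. By (8), we always have

$$Y\le4+3|C/B-1|+(D-\epsilon/4)_+.$$

With (7), this gives $\|Y1_{\mathcal G^c}\|_2=o(1)$. On $\mathcal G$, (8) gives $Y\le3C'/B$.

*Locating the entry levels.* Suppose that $\mathcal G$ holds and $Y>0$. Then $\Delta<r_*C\le C+6$. Summing $\Delta_l\ge Z_l-D_l$ over $\xi\le l<i$, and separately over $l\ge i$, gives

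$$C_i-D\le y_i\le C_i+6+D.$$

Hence every crowded index belongs to

$$\Phi=\{i<R\}\cup\{i\ge R:\ \nu_i([C_i-7,\,C_i+7+w])>M_*\}.$$

It follows that

$$Y1_{\mathcal G}\le\frac3B\sum_{i\in\Phi}Z_i. \tag{9}$$

The set $\Phi$ is defined through the true partial sums $C_i$, whose law does not depend on the lists.

*The set $\Phi$ is small.* Consider the partial sums of an infinite sequence of independent copies of $Z$, and an interval of length $x$. At most $2x+1$ of the sums in this interval are followed by a step of size at least $1/2$. Each sum is followed by such a step with conditional probability at least $1/2$. So the expected number of sums in the interval is at most $4x+2$.

For $i\ge R$, the variable $C_i$ is chosen uniformly, and independently of the $Z_l$, from the $R$ partial sums $Z_{i-1}+\dots+Z_u$ with $0\le u<R$. It therefore lies in a given interval of length $x$ with probability at most $(4x+2)/R$. Integrating against $\nu_i$, we obtain

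$$E\,\nu_i([C_i-7,\,C_i+7+w])\le M_i(4w+58)/R.$$

By Markov's inequality,

$$E|\Phi|\le R+\frac{BM(4w+58)}{RM_*}\le R+(4w+58)B^{1-\epsilon}=o(B).$$

Two applications of the Cauchy–Schwarz inequality now give

$$E\Big(\frac1B\sum_{i\in\Phi}Z_i\Big)^2\le E\Big[\frac{|\Phi|}B\cdot\frac1B\sum_{i<B}Z_i^2\Big]\le\Big(\frac{E|\Phi|}B\Big)^{1/2}(EZ^4)^{1/2}=o(1),$$

since $EZ^4\le24e^2$ by (4). Together with (9), this shows that $\|Y\|_2=o(1)$. □

**Theorem 3 (Large Memory).** For every $0<\epsilon<1$ there is $\delta>0$ such that, for all $N$, $m$ and $a\ge1$,

$$b_a(N,m)\ge\frac1{80a}\Big(\frac{N^{1-\epsilon}}m\Big)^\delta.$$

**Proof.** Use Lemma 4 with $\epsilon/3$ in place of $\epsilon$. Let $d=\lfloor\log_BN\rfloor$ and $f=f_d(m)$. The climb along $A_d$ is at least $f\kappa^d/4$ unless

$$|A_d|<\kappa^d/2\quad\text{or}\quad f|A_d|-\Delta>f\kappa^d/4.$$

By (4) and (5), these events have probabilities at most $1/4$ and $16\zeta^2\le1/4$. Lemma 1 gives $b_a(N,m)\ge f/(40a)$. Since $B^d>N/B$ and $B^{-\alpha}=e^{-1/B}\ge1/2$, the result follows with $\delta=\alpha$. □

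## 4 Memory, Performance and Robustness

We can now prove (1).

**Theorem 4 (Extreme Regimes).** Let $m$ and $a$ depend on $N$, with $1\le a\le N^{o(1)}$. Then $b_a(N,m)=N^{1-o(1)}$ if and only if $m=N^{o(1)}$. Also, $b_a(N,m)\le N^{o(1)}$ if and only if $m\ge N^{1-o(1)}$.

**Proof.** If $m=N^{o(1)}$, then $\sigma\to0$ in Theorem 2, and Theorem 1 supplies the matching upper bound. If $m\ge N^\epsilon$ infinitely often for some $0<\epsilon<1$, Theorem 1 gives $b_a\le2N^{1-\epsilon}$ for those $N$. This proves the first assertion.

If $m\ge N^{1-o(1)}$, Theorem 1 gives $b_a\le N^{o(1)}$. If $m\le N^{1-2\epsilon}$ infinitely often for some $\epsilon>0$, Theorem 3 gives $b_a\ge N^{\epsilon\delta-o(1)}$ for those $N$. This proves the second. □

Thus the extra complexity noted in [4] cannot be avoided by replacing the risk-sensitive criterion with another one. In the worst case, any family of controllers that follows the mixed trade-off curve within constant factors needs $N^{1-o(1)}$ memory states.

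The lower bounds extend to the infinite horizon with discount factor $\beta\ge1/2$. Take $N=\lfloor1/(1-\beta)\rfloor$. All costs in Lemma 1 occur before time $N$, when $\beta^k\ge1/e$. Applying that lemma with $ea$ in place of $a$ gives the bounds of Theorems 2 and 3, divided by $e^2$.

The examples rely on the cost bound holding surely. Consider the Markov policy that stops with probability $1/T$ whenever a unit cost falls due. Its expected cost is at most $2E\min\{|A|,T\}\le2V(\eta)$. Its cost exceeds $(1+x)T$ with probability at most $e^{-x}$.

Theorem 4 suggests that $b_a(N,m)$ might equal $N^{1-o(1)}/m$ for all $m\le N$. The next result shows that it does not. The construction uses a variant of the Strahler number, which has served to compress counters in parity games [5]. We evaluate it on a subset of the binary digit positions, in the spirit of Valiant's depth reduction [11].

**Theorem 5 (Improving on Rounding).** Fix $0<\delta\le1/32$. Put $\ell=\log(1/(8\delta))$ and $\psi=2\log(180\ell)/\ell$. For all sufficiently large $N$ and all $m\ge N^{\delta\psi}$,

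$$b_3(N,m)\le8N^{1-\delta}.$$

Since $\psi\to0$ as $\delta\to0$, for small $\delta$ and $m=\lceil N^{\delta\psi}\rceil$ this is smaller than $N/m$ by a power of $N$.

**Proof.** Let $\bar V_k(x)$ be the minimax cost-to-go, which is attained by a Markov policy. Call $u$ *admissible* at $(k,x)$ if $c_k(x,u)+\bar V_{k+1}(x')\le\eta$ for every possible successor $x'$. A policy with $\bar J\le\eta$ uses only admissible controls, and one exists wherever $\bar V_k(x)\le\eta$. Hence some deterministic Markov policy $\mu_0$ uses only admissible controls and has $J(\mu_0)\le V(\eta)$. Along its trajectories, every stage cost and every $\bar V_k(x_k)$ is at most $\eta$.

Let $n=\lceil\log N\rceil$. *Mark* a time if its stage cost under $\mu_0$ exceeds $2^{-\delta n}\eta$. The set $A$ of marked times satisfies $E|A|\le2^{\delta n}V(\eta)/\eta$.

Regard the times as leaves of a complete binary tree of height $n$, and let $H\subset\{1,\dots,n\}$. Give marked leaves rank 1 and other leaves rank 0. A node whose children have ranks $r,r'$ has rank $r+1$ if its height is in $H$ and $r=r'\ge1$. Otherwise it has rank $\max\{r,r'\}$. Adding marks never lowers a rank.

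Put $p=8\delta$ and $h=\lceil\delta n/\ell\rceil$. The controller follows $\mu_0$ until the current time would raise the rank of the root above $h$. It then switches permanently to the minimax policy.

*Performance.* Include each height in $H$ independently with probability $p$. Let $\varphi(0)=0$ and $\varphi(r)=p^{1-r}$ for $r\ge1$. Given the ranks $r,r'$ of its children, the expected value of $\varphi$ at a node is at most $\varphi(r)+\varphi(r')$. For fixed $A$, its expected value at the root is therefore at most $|A|$. The probability of a switch is thus at most

$$p^hE|A|\le V(\eta)/\eta.$$

For large $N$, we have $4\delta n\le|H|\le16\delta n$ with probability at least $1/2$. So we may fix such an $H$ for which the switching probability is at most $2V(\eta)/\eta$. The cost after a switch is at most $\eta$, and hence $J\le3V(\eta)$.

*Robustness.* A node of rank $r\ge1$ with height in $H$ has a child of rank at most $r-1$. By induction, a node of height $j$ and rank $r$ has at most $2^{j+r}(3/4)^{|H\cap[1,j]|}$ marked leaves. Since $h\le\delta n/2+1$ and $(3/4)^4<2^{-3/2}$, at most $2\cdot2^{(1-\delta)n}$ marked costs are paid under $\mu_0$. Adding the unmarked costs and the final cost-to-go gives

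$$\bar J\le\big(3\cdot2^{(1-\delta)n}+1\big)\eta\le8N^{1-\delta}\eta.$$

*Memory.* Merge each run of heights outside $H$ into one layer, whose nodes take the maximum over their children. A leaf then has at most $2|H|+1$ ancestors. At the start of time $k$, regard the leaves from $k$ onward as unmarked. For an ancestor $v$ of leaf $k$, let $v'$ be its child toward $k$. Let $e_v$ be the largest rank among the earlier children of $v$, or 0 if there are none. The numbers $e_v$ and the clock suffice to update the ranks.

If $v$ and $v'$ have equal rank, then $e_v$ is at most that rank, and strictly smaller when $v$ has height in $H$ and $e_v>0$. In this case $e_v$ can be replaced by 0 without changing any later rank. Otherwise $e_v$ equals the rank of $v$ or is one less.

It therefore suffices to store the non-decreasing sequence of ancestral ranks, which lie in $\{0,\dots,h\}$, and one bit for each strict increase. Including one state for the switch, the number of memory states is at most

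$$1+2^h\binom{2|H|+1+h}{h}\le1+(180\ell)^h\le N^{\delta\psi}$$

for large $N$. □

## 5 Conclusion

We have determined the worst-case trade-off between memory and robustness for mixed risk-neutral/minimax control at both extremes, up to factors $N^{o(1)}$, when any constant loss of performance is permitted. Subpolynomial memory leaves the robustness exponent of Markov policies unchanged. A constant-factor guarantee needs memory nearly linear in the horizon.

For $m=N^\sigma$ with fixed $0<\sigma<1$, we have shown that the loss of robustness is at least a positive power of $N$, and that rounding is not always optimal. We have not determined the exponent in that range. Our examples also have a number of system states that grows with $N$, and the corresponding question for a fixed state space remains open.
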